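# Optimal Commitment in Stochastic Inspection Games: Finite Memory Suffices, but Ackermannian Memory Can Be Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Letchford et al. (2012) showed that optimal commitment in discounted stochastic games is NP-hard when the leader's history is bounded or she cannot send signals. They left the exact unrestricted problem open. We study *inspection games*, in which the follower either complies or ends the game by a violation that pays only if it is not inspected. We give a deterministic game with $n$ nonterminal states, $2\times2$ stage games, fixed payoffs and discount factor $1/2$, in which the value of commitment is positive but at most $2/\mathrm{Ack}(n)$, where Ack is Ackermann's function. For large $n$, obtaining any positive utility takes more than $\mathrm{Ack}(n-1)$ steps of history or states of public memory. We then show that finding an optimal first move is ACKERMANN-hard, with or without signals. Finally, we prove that when signals are allowed, every inspection game has an optimal finite-state commitment, and that one can be computed exactly. Exact correlated commitment in these games is therefore solvable, but not in primitive recursive time.

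## 1 Introduction

In a two-player normal-form game, an optimal mixed strategy to commit to can be found by linear programming (Conitzer and Sandholm 2006; von Stengel and Zamir 2010). In a stochastic game the leader can also make promises about the future, which she must then remember. The following example shows how much there can be to remember.

| State $k$ | C | V |
|---|---|---|
| **I** | $(0,0)$; $n$ | $(0,0)$; $E$ |
| **N** | $(0,0)$; $k-1$ | $(-K,1)$; $E$ |

Figure 1: The ladder game $\Gamma(n,K)$, with states $k=1,\dots,n$. Each entry lists the payoffs and the next state. In state 1, the outcome of (N, C) is $(1,0);E$ instead. Play starts in state $n$ and ends in $E$, and the discount factor is $1/2$.

**Example 1.** *In the game of Figure 1, player 1 inspects (I) or does not (N), and player 2 complies (C) or violates (V). Player 1 wins a prize of 1 if player 2 complies in $n$ consecutive uninspected rounds. An uninspected violation gives him 1 and costs her $K$. She can guarantee 0 by always inspecting. To do better she must reward compliance, and her only currency is a chance to violate later.*

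*Take $n=4$ and $K=12$. We will see that she can commit to a strategy with positive utility, but that no strategy earns more than $2/t$, where $t$ is an exponential tower of 65,536 twos.*

Letchford et al. (2012) classify commitment problems in stochastic games by the amount of history that the leader uses and by whether she can correlate play through signals. They prove NP-hardness in five of six cases. For the sixth, with signals and unbounded history, they adapt the QPACE algorithm (MacDermed et al. 2011) to obtain approximate solutions.

Since then, Zhang, Cheng, and Conitzer (2023) have solved finite-horizon turn-taking games with signals in polynomial time. Gan and Majumdar (2025) have given approximation algorithms for optimal correlated equilibria with an infinite horizon. Gupta, Schewe, and Wojtczak (2014) show that optimal pure leader strategies can need infinite memory. None of these results excludes, say, an exponential-time algorithm for finding the leader's optimal first move. Inspection games have their own literature (Avenhaus, von Stengel, and Zamir 2002), in which Solan and Zhao (2017) solve a discounted commitment problem with two inspected agents.

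In this paper we prove three things about stochastic inspection games.

- The value of the ladder game is governed, from above and below, by the $n$th level of the Ackermann hierarchy. This gives Ackermannian lower bounds on history and on public memory (Section 4).
- Deciding which of two first moves is optimal is ACKERMANN-hard, with or without signals (Section 5). This bound applies to both unbounded-history cases of Letchford et al., including the open one.
- With signals, finite memory is always optimal and an exact solution is computable (Section 6).

The lower bounds concern exact optimization and obtaining positive utility. They do not conflict with additive approximation.

Several ideas come from elsewhere. Section 3 specializes the methods of Abreu, Pearce, and Stacchetti (1990) and Marcet and Marimon (2019). The recursion behind the ladder is a convex relative of the discontinuous nested recursions for fusible numbers (Erickson, Nivasch, and Xu 2022; Bufetov, Nivasch, and Pakhomov 2022), and our well-ordering argument follows the pattern of theirs. Balaji et al. (2019) simulate counter programs by piecewise affine circuits to prove EXPTIME-hardness for finite-horizon MDPs. We use that idea, with the ladder as a clock. Brenguier and Forejt (2016) obtain decidability for two-objective games by analyzing accumulation points of Pareto curves.

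## 2 Stochastic inspection games

Games have finitely many states and actions, rational payoffs and transition probabilities, and a rational discount factor $\gamma\in(0,1)$. States and past actions are public. Utilities are expected discounted sums, written $(v,u)$, with $v$ for player 1 (the leader) and $u$ for player 2.

An *inspection game* has an absorbing state $E$ with zero payoffs. In every other state $s$:

- Player 2 chooses C or V.
- Each action $a$ of player 1 is an *inspection* or a *non-inspection*, and at least one is an inspection.
- V leads to $E$ and gives player 2 the payoff $q_{s,a}$. This equals 0 for inspections and a number $q_s>0$ for non-inspections.
- C gives player 2 a nonnegative payoff and leads to $s'$ with probability $p(s'|s,a)$.

Player 1's payoffs are arbitrary. We write $r(s,a,C)$ and $r(s,a,V)$ for the payoff pairs.

A *commitment* assigns to every history, including past signals, a finitely supported joint distribution over a signal and player 1's action. Player 2 sees the signal and best responds, breaking ties in her favor.

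Following Letchford et al., Opt is her optimal utility and OptCom is her optimal utility without signals. OptCor is her utility in her best correlated equilibrium, where a mediator privately recommends actions each round and neither player can commit. We write $\mathrm{Opt}(s)$ when play starts in $s$.

An *$M$-state commitment* has $M$ memory states. With memory $m$ in game state $s$, player 1 draws a memory state $m'$ from a distribution determined by $(m,s)$ and announces it. She then draws her action from a distribution determined by $(m',s)$. Her next memory state is a function of $m'$, $s$, the two actions and the next game state. The memory is thus public.

A commitment *uses $h$ steps of history* if its signals, if any, are recommended actions, and it depends only on the current state and the last $h$ rounds. In the ladder game, it is an $M$-state commitment with $M\le(8n)^{h+1}$.

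Finally, let $A_0(t)=2t$ and $A_{j+1}(t)=A_j^{(t)}(1)$, where the superscript denotes iteration. Thus $A_1(t)=2^t$, and $A_2(t)$ is a tower of $t$ twos. Let $\mathrm{Ack}(n)=A_n(3)$. We write $y^+=\max\{y,0\}$.

## 3 Promises and signals

Let $W_s$ be the set of utility pairs that arise from state $s$ under some commitment and some best response to it. Let $\underline u_s$ be player 2's minmax value, which player 1 can enforce by a stationary strategy (Shapley 1953).

For a family $X=(X_s)$ of nonempty sets with $X_E=\{(0,0)\}$, and with $\pi$ ranging over player 1's mixed actions, define

$$
\begin{aligned}
Q_{s,a}(X)&=r(s,a,C)+\gamma\textstyle\sum_{s'}p(s'|s,a)X_{s'},\\
O_s(X)&=\{(v,u)=\textstyle\sum_a\pi_aw_a:\ w_a\in Q_{s,a}(X),\ u\ge\sum_a\pi_aq_{s,a}\},\\
P_s&=\{\textstyle\sum_a\pi_a r(s,a,V):\ \sum_a\pi_aq_{s,a}\ge\sum_a\pi_a[r_2(s,a,C)+\gamma\sum_{s'}p(s'|s,a)\underline u_{s'}]\}.
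\end{aligned}
$$

The set $O_s(X)$ describes willing compliance with continuation pairs in $X$. The polygon $P_s$, which may be empty, describes willing violation. Let $B(X)_s=\operatorname{conv}(P_s\cup O_s(X))$ for $s\ne E$, and let $B(X)_E=X_E$.

**Lemma 1** (standard)**.** *Each $W_s$ is convex and compact, and $W=B(W)$. Every bounded family $X\subseteq B(X)$ is contained in $W$.*

*Proof.* Take a commitment and a best response, and condition on the first signal and player 2's first action. If he violates, he weakly prefers this to complying and then securing his minmax value, so the resulting pair is in $P_s$. If he complies, he weakly prefers this to violating, and he best responds after every outcome of positive probability. The pair is then in $O_s(W)$. Hence $W\subseteq B(W)$.

Now let $X\subseteq B(X)$ be bounded. Player 1 keeps a promised pair in $X_s$. She writes it as a mixture of points of $P_s\cup O_s(X)$, draws one, announces it, and plays the associated mixed action. After a point of $O_s(X)$, the associated continuation pair becomes the new promise. If player 2 complies after a point of $P_s$, she holds him to his minmax value. Since $\gamma<1$, the intended play delivers the promised pair. By the defining inequalities, he never gains by departing from it. Hence $X\subseteq W$.

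Since $B$ is monotone, we may take $X=B(W)$. This gives $W=B(W)$ and convexity. Since $B$ preserves compactness, we may also take $X$ to be the closure of $W$, so $W$ is closed. □

For $\lambda\ge0$, let
$$g_s(\lambda)=\max\{v+\lambda u:(v,u)\in W_s\}.$$
These functions are continuous, convex and nondecreasing, and $g_s(0)=\mathrm{Opt}(s)$. Let $e_s(\lambda)$ be the same maximum over $P_s$, or $-\infty$ if $P_s$ is empty. For a family $\eta$ of functions with $\eta_E=0$, define

$$
\begin{aligned}
G_s^\eta(\lambda,\nu)&=\max_a\Big[r(s,a,C)\cdot(1,\nu)+\gamma\sum_{s'}p(s'|s,a)\eta_{s'}(\nu)-q_{s,a}(\nu-\lambda)\Big],\\
(T\eta)_s(\lambda)&=\max\Big\{e_s(\lambda),\ \inf_{\nu\ge\lambda}G_s^\eta(\lambda,\nu)\Big\},
\end{aligned}
$$

and $(T\eta)_E=0$. Directly from the definition, for every $\rho\ge0$,

$$\eta\le\eta'+\rho\text{ on }[\lambda,\infty)\quad\Longrightarrow\quad T\eta(\lambda)\le T\eta'(\lambda)+\gamma\rho.\tag{1}$$

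**Lemma 2.** $g=Tg$.

*Proof.* Let $U_s$ be the convex hull of the points $(v,u,u-q_{s,a})$, over all $a$ and all $(v,u)\in Q_{s,a}(W)$. Then $O_s(W)$ is the projection of $\{(v,u,z)\in U_s:z\ge0\}$. This set is nonempty because an inspection exists. By the minimax theorem, the maximum of $v+\lambda u$ over it equals
$$\inf_{\mu\ge0}\ \max_{U_s}\,(v+\lambda u+\mu z)=\inf_{\mu\ge0}G^g_s(\lambda,\lambda+\mu).$$
Now use $W=B(W)$. □

Call the game *tempting* if $u<q_s$ whenever $a$ is a non-inspection and $(v,u)\in Q_{s,a}(W)$. All the games we construct are tempting. In them $\gamma=1/2$ and $q_s=1$, and player 2 is paid at most 1, only on a move to $E$, and never for complying with a non-inspection.

**Lemma 3.** *In a tempting game, every extreme point of $W_s$ either lies in $P_s$ or has a representation in $O_s(W)$ whose continuation pairs are all extreme. Consequently $\mathrm{OptCom}=\mathrm{Opt}$.*

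*Proof.* An extreme point outside $P_s$ is an extreme point of $O_s(W)$, so it lifts to an extreme point of $U_s\cap\{z\ge0\}$. Such a point is either extreme in $U_s$ or a mixture of two extreme points of $U_s$, one with $z>0$ and one with $z<0$. In the second case, the first point comes from an inspection and the second from a non-inspection.

In both cases, each action that is used contributes a single extreme point of $Q_{s,a}(W)$. That point decomposes into extreme points of the sets $W_{s'}$. Starting from an optimal extreme point, the strategy in Lemma 1 therefore needs no signals. □

## 4 Value of commitment and history

We now analyze Example 1. Correlation alone obtains nothing in this game, and commitment alone obtains all of a very small value.

**Theorem 1.** *In $\Gamma(n,K)$, for integers $n\ge1$ and $K\ge4$, we have $\mathrm{OptCor}=0$ and*
$$\frac1{A_n(64K)}\le \mathrm{OptCom}=\mathrm{Opt}\le\frac2{A_n(\lfloor K/4\rfloor)}.$$

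*Proof.* Player 1's utility is $R-Ku$, where $R$ is the expected discounted prize. The attainable pairs $(R,u)$ do not depend on $K$, lie in $[0,1]^2$, and include $(0,0)$.

For real $x$, let $f_k(x)$ be the maximum of $R-xu$ from state $k$. Put $f_0\equiv2$ and $b=f_n$. All these functions are nonnegative, nonincreasing and 1-Lipschitz, and $\mathrm{Opt}=b(K)$. Since $g_k(\lambda)=f_k(K-\lambda)$ and $K$ is arbitrary, Lemma 2 gives, for all $x$ and $1\le k\le n$,

$$f_k(x)=\max\Big\{(-x)^+,\ \inf_{\mu\ge0}\max\big\{\tfrac12b(x-\mu),\ \tfrac12f_{k-1}(x-\mu)-\mu\big\}\Big\}.$$

Taking $\mu=f_{k-1}(x)$ makes the last term nonpositive, so

$$f_k(x)\le\tfrac12\,b\big(x-f_{k-1}(x)\big)\qquad(x\ge0).\tag{2}$$

Distinguishing whether or not $\mu\le f_{k-1}(x)/4$ gives, for all $x$,

$$f_k(x)\ge\min\Big\{\tfrac14f_{k-1}(x),\ \tfrac12\,b\big(x-\tfrac14f_{k-1}(x)\big)\Big\}.\tag{3}$$

By (2), $2f_k\le b+f_{k-1}$ on $[0,\infty)$. Downward induction on $k$ then shows that $b\le f_k$ there. We will prove that for every integer $t\ge1$,

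$$b(4t)\le 2/A_n(t)\qquad\text{and}\qquad b(t)\ge1/A_n(64t).\tag{4}$$

Together with Lemma 3, this gives the stated bounds.

**Upper bound:** Let $0\le j<n$, $k=n-1-j$, $y\ge0$ and $\epsilon>0$. We claim that
$$f_k(y)\le\epsilon\ \text{ and }\ b(y)\le\epsilon/t\quad\Longrightarrow\quad b(y+2\epsilon)\le\epsilon/A_j(t).$$

Put $\epsilon'=\epsilon/(2t)$. By (2), $f_{k+1}(y+\epsilon)\le b(y)/2\le\epsilon'$. This proves the claim for $j=0$.

For $j>0$, we have $b\le f_{k+1}\le\epsilon'$ on $[y+\epsilon,\infty)$. Apply the claim for $j-1$, with $\epsilon'$, successively at the points $y_i=y+\epsilon+2i\epsilon'$. This gives $b(y_i)\le\epsilon'/A_{j-1}^{(i)}(1)$. Since $y_t=y+2\epsilon$, the claim follows.

Now take $j=n-1$ and $\epsilon=2$, and apply the claim at $y=0,4,8,\dots$, starting from $b(0)\le2$. We get $b(4t)\le2/A_{n-1}^{(t)}(1)=2/A_n(t)$.

**Lower bound:** Let $D_0(t)=4t$ and $D_{j+1}(t)=D_j^{(16t)}(4t)$. For $0\le j<n$ and $y\le z\le y+1$, we claim that
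$$f_{n-j}(z)\ge\tfrac1{4t}\ \text{ and }\ b(y)\ge\tfrac1{4t}\quad\Longrightarrow\quad b(z)\ge1/D_j(t).$$

The case $j=0$ is immediate. To pass from $j$ to $j+1$, let $k=n-j-1$ and cut $[y,z]$ into $16t$ equal pieces. Each has length at most $\min\{1,f_k(z)/4\}$. Suppose that $[y',z']$ is a piece and that $b(y')\ge1/t'$ for an integer $t'\ge4t$. By (3),
$$f_{k+1}(z')\ge\min\{\tfrac1{16t},\tfrac1{2t'}\}\ge\tfrac1{4t'}.$$
The claim for $j$ gives $b(z')\ge1/D_j(t')$. Crossing all the pieces gives $b(z)\ge1/D_{j+1}(t)$.

The same step applies with $k=0$ and $[y,z]=[-1,t]$, because $f_0=2$, $b(-1)\ge1$, and the pieces have length at most $1/2$. Hence $b(t)\ge1/D_n(t)$.

It remains to check that $64D_j(t)\le A_j(64t)$ for $j\ge1$. For $j=1$ this reads $2^{32t}\cdot256t\le2^{64t}$. Inductively, since $256t\le A_j^{(48t)}(1)$,
$$64D_{j+1}(t)\le A_j^{(16t)}(256t)\le A_j^{(64t)}(1)=A_{j+1}(64t).$$

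**Correlation alone:** Fix a correlated equilibrium. Let $u^*$ be the supremum of player 2's continuation utility over histories of positive probability. At such a history, let $p_C$ and $p_V$ be the probabilities of (N, C) and (N, V).

When told N, player 1 could secure 0 by inspecting forever, so $Kp_V\le p_C$. When told C, player 2 could violate, so $p_C\le u^*/2$. His utility is therefore at most $p_V+u^*/2\le(\frac1{2K}+\frac12)u^*$. Hence $u^*=0$, and N is never played. Always playing (I, V) is an equilibrium, so $\mathrm{OptCor}=0$. □

The same estimates determine the tradeoff between the players up to absolute constants. Let $F_n(u)$ be the largest expected discounted prize attainable while giving player 2 at most $u$. Let $\alpha_n(z)$ be the least integer $t\ge1$ with $A_n(t)\ge z$.

**Corollary 1.** *For $0<u\le1$ and $\alpha=\alpha_n(1/u)$, we have $\lfloor\alpha/128\rfloor\,u\le F_n(u)\le6\alpha u$. In particular, as $u\to0$, $F_1(u)=\Theta(u\log\frac1u)$ and $F_2(u)=\Theta(u\log^*\frac1u)$.*

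*Proof.* By the minimax theorem, $F_n(u)=\inf_{x\ge0}(b(x)+xu)$. Taking $x=4\alpha$ and using (4) gives the upper bound.

Let $t=\lfloor\alpha/128\rfloor$, which we may assume is positive. If $x\ge t$, then $xu\ge tu$. If $x<t$, then (4) and $A_n(i+1)\ge2A_n(i)$ give
$$b(x)\ge1/A_n(64t)\ge2^t/A_n(\alpha-1)>tu.\qquad\square$$

**Theorem 2.** *For all sufficiently large $n$, no commitment in $\Gamma(n,12)$ that uses at most $\mathrm{Ack}(n-1)$ public memory states, or at most $\mathrm{Ack}(n-1)$ steps of history, gives player 1 positive utility. This holds even if its probabilities are arbitrary real numbers.*

*Proof.* Suppose that an $M$-state commitment gives positive utility. Player 2 faces a finite MDP, so he has a pure best response that depends only on $(m',s)$ and breaks ties in player 1's favor.

Fix this response, the initial memory state and the memory update rule. Treat player 1's probabilities and both players' continuation utilities as $d=O(M^2n)$ real variables. The probability constraints, the evaluation equations and player 2's Bellman inequalities are $O(d)$ polynomial conditions of bounded degree with bounded integer coefficients. Project their solution set onto player 1's utility. The projection has a supremum $\sigma$ with $0<\sigma\le\mathrm{Opt}$.

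By quantifier elimination (Basu, Pollack, and Roy 2006, Chapter 14), the projection is described by univariate integer polynomials whose coefficients have $2^{O(d)}$ bits. The number $\sigma$ is a root of a nonzero one, so Cauchy's bound gives $1/\sigma\le2^{2^{O(d)}}$. By Theorem 1,
$$\mathrm{Ack}(n)\le2^{2^{O(M^2n)}}.$$

Put $a=\mathrm{Ack}(n-1)\ge n$. Under either restriction we have $M\le(8n)^{a+1}$, so the right side is bounded by a fixed number of exponentials applied to $a$. But for $n\ge4$ we have $\mathrm{Ack}(n)=A_{n-1}(4)=A_{n-2}(a)$, which is at least a tower of $a$ twos. This is a contradiction for large $n$. □

## 5 Hardness results

Large strategies do not by themselves make individual decisions hard. In this section we show that even the first decision is hard. Figure 2 summarizes the situation.

| Unbounded history | General games (Letchford et al. 2012) | Inspection games (this paper) |
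|---|---|---|
| With signals | open | ACKERMANN-hard (Th. 3); computable (Th. 4) |
| Without signals | NP-hard | ACKERMANN-hard (Th. 3); computable if tempting (Th. 4) |

Figure 2: Complexity of exact optimal commitment.

ACKERMANN is the class of problems decidable in time $\mathrm{Ack}(p(\text{input size}))$ for some primitive recursive $p$. Hardness is under primitive recursive reductions, and it rules out every primitive recursive time bound (Schmitz 2016).

**Theorem 3.** *It is ACKERMANN-hard to decide which of two initial actions is optimal for player 1 in an inspection game, with or without signals. This holds for tempting games with $\gamma=1/2$, at most two actions per player in each state, transition probabilities in $\{0,\frac12,1\}$, and integer payoffs of absolute value at most 19.*

*Proof.* Two-counter machines simulate Turing machines with elementary overhead (Minsky 1967). It therefore suffices to reduce from the following problem. We are given $n$ in unary and a two-counter machine that, started with zero counters, accepts or rejects within $\mathrm{Ack}(n)$ steps. We must decide which it does.

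**Clock:** Our game contains a copy of $\Gamma(n,13)$. Let $\ell(\lambda)=b(13-\lambda)$ be the function $g$ at its initial state. It is positive, nondecreasing and 1-Lipschitz. Moreover, $\ell(1)\le2/\mathrm{Ack}(n)$ and $\ell(\lambda)\ge\lambda-13$.

Let $\varphi(\lambda)$ be the unique solution $\nu$ of $\nu=\lambda+\ell(\nu)/4$. Then
$$\ell(\lambda)/4\le\varphi(\lambda)-\lambda\le\ell(\lambda)/3.$$
Define $\lambda_0=0$ and $\lambda_{t+1}=\varphi(\lambda_t)$. This sequence has three properties:

- It increases to infinity, because $\ell(0)>0$.
- By induction, $\lambda_t\le t/\mathrm{Ack}(n)$ for $t\le\mathrm{Ack}(n)$.
- It misses at least one of the numbers 18 and 19, because $\varphi(18)>19$.

**Arithmetic states:** In the states that we add, payoffs are $(0,0)$ and actions are inspections unless stated otherwise. The transitions described are those after C. Always inspecting gives both players nonnegative utility, so $g\ge0$. In a state with only inspections, Lemma 2 then reduces to the ordinary Bellman equation for the weight $\lambda$.

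A *wire* is a pair of states $(s^+,s^-)$, and it *carries* the function $g_{s^+}-g_{s^-}$. The wire $(E,E)$ carries 0. From wires that carry $y$ and $y'$, we can build the following.

- $-y$: swap the two states.
- $y/2$: add two states, each moving to the corresponding state of $y$.
- $(y+y')/4$: add two states, each moving to the corresponding state of $y$ or of $y'$ with equal probability.
- $y^+/2$: in the new first state, player 1 chooses between the two states of $y$. The new second state moves to the second state of $y$.

We also obtain $\lambda-\Lambda$, for $\Lambda\in\{18,19\}$, from two states whose outcomes after C are $(0,1);E$ and $(\Lambda,0);E$.

We can therefore evaluate any circuit of additions, subtractions, maxima and minima, up to a known factor that is a power of $1/2$. Before combining two wires, we equalize their factors by halving. This takes polynomially many states.

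| | C | V |
|---|---|---|
| **I** | $(0,0)$; $\frac12s+\frac12E$ | $(0,0)$; $E$ |
| **N** | $(0,0)$; $\frac12s+\frac12(\text{initial ladder state})$ | $(-19,1)$; $E$ |

Figure 3: The delay state attached to a state $s$. Action N is a non-inspection.

**Delay states:** At the state in Figure 3, we have $e(\lambda)\le0$ for $\lambda\le19$, and
$$G^g(\lambda,\nu)=\tfrac14g_s(\nu)+\big(\tfrac14\ell(\nu)-(\nu-\lambda)\big)^+.$$
The slopes of $g_s$ and $\ell$ lie in $[0,1]$. So this expression decreases until $\nu=\varphi(\lambda)$ and is nondecreasing afterwards. Attaching delay states to both states of a wire $y$ thus gives a wire that carries $y(\varphi(\lambda))/4$ for $\lambda\le19$.

**Machine states:** Encode a configuration as a vector with one coordinate per instruction and one per counter. The current instruction has entry 1, the other instructions have entry 0, and the counter coordinates hold the counter values.

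Define a map $\Psi$ on vectors $z$ as follows.

- An increment instruction $i$ passes $z_i$ to its successor and adds $z_i$ to its counter.
- A test-and-decrement instruction $i$, whose counter has coordinate $z_k$, passes $\min\{z_i,z_k\}$ to its nonzero branch and subtracts this amount from the counter. It passes the rest of $z_i$ to its zero branch.
- The accepting and rejecting instructions pass their entries to themselves.

The new entry of an instruction is the total passed to it. The map $\Psi$ has a circuit of polynomial size. If $\kappa_j$ encodes the configuration after $j$ steps, then $\Psi(\beta\kappa_j)=\beta\kappa_{j+1}$ for all $\beta\ge0$.

For each $\Lambda\in\{18,19\}$ we create a vector $z$ of wires. These are the outputs of a circuit whose inputs are $\Lambda-\lambda$, the delayed wire $\lambda-\Lambda$, and the delayed wires $z$ themselves. The cycles cause no difficulty, because Lemma 2 holds at every state. We choose the circuit so that, coordinatewise and for $\lambda\le19$,

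$$z(\lambda)=c\,\Big(\min\big\{\Lambda-\lambda,\ \Psi(z(\varphi(\lambda)))+(\varphi(\lambda)-\Lambda)^+\kappa_0\big\}\Big)^+,\tag{5}$$

where $c\le1/2$ is a power of $1/2$. For every $\lambda\ge\Lambda$, the outer operations force $z(\lambda)=0$, whatever the delayed wires carry.

Finally, let the wire $(s^+,s^-)$ carry a positive multiple of the sum of $z_{\rm accept}-z_{\rm reject}$ over the two values of $\Lambda$. In the initial state, player 1 chooses between $s^+$ and $s^-$.

**Proof of equivalence to the machine instance:** Fix $\Lambda$, and let $\tau$ be the last index with $\lambda_\tau<\Lambda$. Then $\tau\ge\mathrm{Ack}(n)$ and $z(\lambda_{\tau+1})=0$. By (5),
$$z(\lambda_\tau)=c\beta\kappa_0,\qquad\text{where }\ \beta=\min\{\Lambda-\lambda_\tau,\ \lambda_{\tau+1}-\Lambda\}\ge0.$$

By induction, $z(\lambda_{\tau-j})=c^{j+1}\beta\kappa_j$ for $0\le j\le\tau$. Indeed, for $j\ge1$ the term involving $\kappa_0$ in (5) vanishes. The entries of $c^j\beta\kappa_j$ are at most $jc^j\beta\le\beta\le\Lambda-\lambda_{\tau-j}$, so the minimum has no effect.

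Thus $z(0)$ is a nonnegative multiple of the final configuration. The multiple is positive if the clock misses $\Lambda$, which it does for at least one of the two values. Hence $\mathrm{Opt}(s^+)-\mathrm{Opt}(s^-)$ is positive if the machine accepts and negative if it rejects. The game is tempting, so by Lemma 3 the same holds without signals. □

## 6 Computing optimal commitments exactly

We now show that the memory required, although it can be enormous, is always finite. The key fact is that breakpoints of $g$ cannot accumulate from the left.

**Lemma 4.** *In an inspection game, all the functions $g_s$ are affine on some interval $[\Lambda,\infty)$. For every $L>0$, they are also all affine on some interval $[L-\epsilon,L]$ with $\epsilon>0$.*

*Proof.* We use the following observation twice. Suppose that $\hat g\le g$ and that $\Delta(\lambda)=\max_s(g_s-\hat g_s)(\lambda)$ is nonincreasing. By (1), $0\le g-T\hat g\le\gamma\Delta$. Therefore

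$$|T\hat g-\hat g|\le\Delta,\qquad\text{and}\qquad \Delta(\lambda)=0\ \text{ whenever }\ T\hat g(\lambda)=\hat g(\lambda).\tag{6}$$

**Large weights:** Let $\hat g_s(\lambda)=\bar v_s+\lambda\bar u_s$, where $(\bar v_s,\bar u_s)\in W_s$ maximizes first $u$ and then $v$. Then $\Delta$ is nonincreasing, and it tends to 0 by compactness.

The infimum in $T\hat g$ is the value of a linear program with $\lambda$ in its right-hand side. So $T\hat g$ has finitely many affine pieces. By (6), its last piece coincides with $\hat g$, and $g=\hat g$ there.

It follows that $G_s^g(\lambda,\cdot)$ is eventually affine. It is also bounded below, because an inspection exists. So it has a least minimizer on $[\lambda,\infty)$, which we call $\nu_s(\lambda)$.

**Finite weights:** Call $L$ *bad* if the second statement fails at $L$. Suppose that bad points exist. They form a bounded set, and its supremum $L$ is itself bad.

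Let $\hat g_s$ equal $g_s$ on $[L,\infty)$, and let it equal the left tangent of $g_s$ at $L$ on $[0,L]$. These functions are convex and nondecreasing. The gap $\Delta$ is nonincreasing, and $\Delta(\lambda)=o(L-\lambda)$ as $\lambda\uparrow L$.

It suffices to show that each $(T\hat g)_s$ is affine on a left neighborhood of $L$. Then (6) gives first $T\hat g=\hat g$ and then $g=\hat g$ on such a neighborhood, so $L$ is not bad.

Write $G=G_s^{\hat g}$ and $\nu^*=\nu_s(L)$. We first show that
$$G(\lambda,\nu^*)\le G(\lambda,\nu)\qquad\text{for }\lambda\le L\text{ and }\nu\ge\nu^*.$$
If an inspection attains the maximum in $G(\lambda,\nu^*)$, this holds because its term is nondecreasing in $\nu$. If a non-inspection attains it, then
$$G(\lambda,\nu^*)\le G(L,\nu^*)-q_s(L-\lambda)\le G(L,\nu)-q_s(L-\lambda)\le G(\lambda,\nu).$$
So the infimum can be restricted to $\nu\in[\lambda,\nu^*]$. If $\nu^*=L$, then $\hat g$ is affine on this range.

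If $\nu^*>L$, then $\nu^*$ is not bad, so $\hat g$ is affine on some $[\nu',\nu^*]$ with $L<\nu'<\nu^*$. Since $\nu^*$ is the least minimizer, $G(L,\nu')>G(L,\nu^*)$. This inequality persists for $\lambda$ near $L$. By convexity in $\nu$, the infimum can then be restricted to $[\nu',\nu^*]$.

In both cases, for $\lambda$ just below $L$, the infimum is again the value of a linear program with $\lambda$ in its right-hand side. It therefore has finitely many affine pieces, as does $e_s$ when $P_s$ is nonempty. □

**Theorem 4.** *With signals, every inspection game has an optimal commitment with finitely many public memory states. Opt is algebraic, and there is an algorithm that computes it exactly, together with such a commitment. In tempting games, the same holds without signals.*

*Proof.* Let $Z$ consist of 0 and all points near which some $g_s$ is not affine. This set is closed. By Lemma 4, it is bounded and contains no infinite strictly increasing sequence.

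For $\nu\ge0$, let $\nu^-$ be the largest element of $Z$ that is at most $\nu$. Let $\nu^+$ be the smallest element that is at least $\nu$, if there is one.

Draw edges from each $\lambda\in Z$ to $\nu_s(\lambda)^-$ and $\nu_s(\lambda)^+$, for every $s\neq E$. Each point has finitely many outgoing edges, and no edge leads to a smaller point. An infinite simple path would be strictly increasing. So by König's lemma, the set $Y$ of points reachable from $\{0,\max Z\}$ is finite.

**A finite strategy:** Let $X_s$ be the convex hull of the points $w\in W_s$ that maximize $w\cdot(1,\lambda)$ for some $\lambda\in Y$. This is a polygon whose vertices are extreme in $W_s$, and it contains an optimal pair. We claim that

$$\text{every vertex of }X_s\text{ lies in }P_s\cup O_s(X)\qquad(s\ne E).\tag{7}$$

Let $w\notin P_s$ be a vertex that is a maximizer for $\lambda\in Y$. Take any representation $w=\sum_a\pi_aw_a$ in $O_s(W)$, and let $\nu=\nu_s(\lambda)$. The compliance constraint gives
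$$g_s(\lambda)=w\cdot(1,\lambda)\le\sum_a\pi_a\big[w_a\cdot(1,\nu)-q_{s,a}(\nu-\lambda)\big]\le G^g_s(\lambda,\nu)\le g_s(\lambda).$$

Equality holds throughout, so every continuation pair used with positive probability is a maximizer for $\nu$. If $\nu\notin Z$, then $g$ is affine on an interval that contains $\nu^-$ and has $\nu$ in its interior. In every case, then, these pairs are also maximizers for $\nu^-\in Y$. This proves (7).

Any family of polygons that satisfies (7) yields a finite-state commitment by the construction in Lemma 1. Its memory states are the vertices, their finitely many continuation pairs, the initial promise, and one punishment state. In a tempting game, Lemma 3 lets us choose the continuation pairs to be vertices, so no signals are needed.

**A finite proof of optimality:** The largest utility $\bar u_s$ of player 2 in $W_s$ is the value of the MDP in which both players maximize his utility. It is therefore computable.

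Call $\eta$ a *certificate* if each $\eta_s$ is continuous with finitely many affine pieces, its last piece has slope $\bar u_s$, and $T\eta\le\eta$. Every certificate satisfies $g\le\eta$. Indeed, $\rho=\sup_{s,\lambda}(g_s-\eta_s)^+(\lambda)$ is finite, and (1) gives $\rho\le\gamma\rho$.

Now let $\eta$ agree with $g$ on $Y\cup[\max Z,\infty)$ and interpolate linearly elsewhere. Then $\eta$ is convex, and so is $T\eta$.

For $\lambda\in Y$, the definition of $Y$ ensures that $\eta$ and $g$ agree at $\nu_s(\lambda)$. Hence $(T\eta)_s(\lambda)\le g_s(\lambda)=\eta_s(\lambda)$. On $[\max Z,\infty)$ we have $T\eta=Tg=\eta$. By convexity, $T\eta\le\eta$ everywhere. So $\eta$ is a certificate with $\eta(0)=g(0)$.

**The algorithm:** Let $s_0$ be the initial state. For $d=1,2,\dots$, ask whether the following exist:

- polygons $X_s$, each with at most $d$ vertices, that satisfy (7);
- a certificate $\eta$ with at most $d$ pieces per state;
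- a vertex $(v,u)$ of $X_{s_0}$ with $v=\eta_{s_0}(0)$.

For a tempting game without signals, also require the continuation pairs in (7) to be vertices.

The minmax values and strategies are definable through Shapley's equations, so each question is a first-order sentence over the reals. Such sentences are decidable, and true existential sentences have computable algebraic witnesses (Basu, Pollack, and Roy 2006). We have shown that the answer is yes for some $d$. Any witness satisfies $v\le\mathrm{Opt}\le\eta_{s_0}(0)=v$, so it gives Opt and an optimal finite-state commitment. □

## 7 Conclusion

For unbounded history, the NP-hardness result of Letchford et al. strengthens to ACKERMANN-hardness, and the same bound holds when signals are allowed. Their approximation algorithm therefore has no exact counterpart that runs in primitive recursive time. This is already true for inspection games, where an optimal finite-state commitment with signals always exists and can be computed. Even in deterministic games with $2\times2$ stage games, no primitive recursive amount of history guarantees a positive fraction of Opt.

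We leave three questions open. Does an Ackermannian upper bound hold for all inspection games? Is comparing Opt with a given rational number, in these games, as hard as comparing two first moves? And can a leader who keeps her memory hidden use fewer states in the ladder game?
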